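# Universality of $f$-Divergence Regularization in Statistical Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Empirical risk minimization with $f$-divergence regularization (ERM-$f$DR) is shown to be a complete class of learning algorithms, up to an absolute constant. From the training-error guarantee of a given algorithm, an explicit convex function $f$ is built whose ERM-$f$DR solution matches that algorithm in worst-case training error, generalization error, and excess risk. The same $f$ works under every assumption on the size of the deviations of the loss. The result covers all algorithms when datasets have an arbitrary distribution. When data points are independent, it covers all algorithms that depend on the data through the empirical risk. For independent data and unrestricted algorithms, relative entropy is shown to be optimal under sub-Gaussian tails, and relative entropy plus a power divergence under a moment bound. Finally, ERM-$f$DR applied to a robust risk estimate is shown to have minimax excess risk.

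## I. Introduction

In ERM-$f$DR, a probability measure on the models is chosen by minimizing the expected empirical risk plus an $f$-divergence from a reference measure [1]–[3]. Daunas, Esnaola, Perlaza, and Aminian [1] derived the dual of this problem and used it to obtain exact expressions for the generalization error. One aim of this line of work, stated in [2], is to select the divergence so as to control the trade-off between fit and generalization. Exact expressions leave two questions open: which function $f$ should be used, and can an algorithm of a different kind do better than all of them?

Most existing results are upper bounds for particular divergences. Relative entropy yields the Gibbs algorithm, which arises from minimizing a bound on the generalization error [4] and is analyzed in [5] and [6]. Divergences adapted to heavy tails appear in [3] and [7]–[9], and the failure of relative entropy under such tails is discussed in [9] and [10]. These works do not show that a regularizer achieves the best trade-off among all algorithms.

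The closest optimality results come from online learning and privacy. Srebro, Sridharan, and Tewari [11] showed that mirror descent with some convex regularizer has nearly minimax regret, but that regularizer is in general neither explicit nor a divergence. Negrea et al. [12] found an $f$-divergence with minimax quantile regret [13] for bounded losses. The fingerprinting argument of Steinke and Ullman [14] shows that accurate selection among $K$ Bernoulli means from $n$ samples incurs a bias of order $(\log K)/n$. The results below treat every trade-off and every tail class at once.

The contributions are organized as follows. Section IV constructs the matching $f$-divergence and states the completeness theorem. Section V characterizes the achievable training and generalization errors by two conditions on a single data point. Section VI treats unrestricted algorithms on independent data and identifies optimal regularizers in closed form.

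## II. Preliminaries

Let $\mathcal M\subseteq\mathbb R^d$ be the set of models and let $Q$ be an atomless probability measure on it. Let $\mathcal L$ be the set of $Q$-integrable functions $\mathcal M\to\mathbb R$ that are bounded below. All maps are assumed measurable, and integrals without a stated measure are with respect to $Q$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs.

For a convex function $f:[0,\infty)\to(-\infty,\infty]$ with $f(1)=0$, the $f$-divergence is $\mathsf D_f(P\|Q)=\int f(\mathrm dP/\mathrm dQ)$. The Legendre-Fenchel transform of $\Psi$ is $\Psi^*(x)=\sup_u\{ux-\Psi(u)\}$.

For $\mathsf L\in\mathcal L$ and $K\ge2$, the risk level of the best $1/K$ fraction of the models is

$$\delta_K(\mathsf L)=\min\{\delta: Q(\mathsf L\le\delta)\ge 1/K\}.\tag{1}$$

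**Definition 1 (Tail Class).** A tail class is a nonempty set $\mathcal N$ of laws of nonnegative integrable random variables such that $\xi\in\mathcal N$ and $0\le\xi'\le\xi$ imply $\xi'\in\mathcal N$. Here a variable is identified with its law.

Uniform bounds, moment bounds, Orlicz-norm bounds, and tail envelopes all define tail classes.

## III. Problem Formulation

A data point is identified with the loss function $\ell\in\mathcal L$ that it induces on the models. A dataset $z=(\ell_1,\dots,\ell_n)$ has empirical risk $\mathsf L_z=\frac1n\sum_i\ell_i$. An *algorithm* $A$ assigns to each $z\in\mathcal L^n$ a probability measure $A_z$ on $\mathcal M$.

A *problem* is a law of $\ell$ with $\mathbb E\int|\ell|<\infty$ and population risk $\mathsf L=\mathbb E\ell\in\mathcal L$. The dataset $Z$ consists of $n$ independent draws, except in Corollary 1. The problem *belongs to* $\mathcal N$ if $|\ell(\theta)-\mathsf L(\theta)|\in\mathcal N$ for every $\theta$. As in [4] and [7], nothing is assumed about the dependence between different models, and the range of $\mathsf L$ is unrestricted.

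**Definition 2 (Performance Criteria).** The worst-case excess training error, generalization error, and excess risk of $A$ are

$$r_A(K)=\sup_z\Big\{\int\mathsf L_z\,\mathrm dA_z-\delta_K(\mathsf L_z)\Big\},\tag{2}$$

$$G_A(\mathcal N)=\sup\ \mathbb E\int(\mathsf L-\mathsf L_Z)\,\mathrm dA_Z,\tag{3}$$

$$\rho_A(K,\mathcal N)=\sup\Big\{\mathbb E\int\mathsf L\,\mathrm dA_Z-\delta_K(\mathsf L)\Big\}.\tag{4}$$

The last two suprema are over the problems in $\mathcal N$ for which the expectation is defined.

All three quantities are nonnegative, as the zero loss shows. The ERM-$f$DR problem with regularization factor $\lambda>0$ is

$$\min_{P\ll Q}\ \int\mathsf L_z\,\mathrm dP+\lambda\mathsf D_f(P\|Q).\tag{5}$$

The next lemma gives the known form of the solution [1], [3], [12], in a version that allows the density to vanish.

**Lemma 1.** *Let $\psi:\mathbb R\to[0,\infty)$ be nondecreasing and left-continuous, with $\psi(-\infty)=0$ and $\psi(\infty)>1$. Let $\Psi$ be a primitive of $\psi$, and let $f=\Psi^*-\Psi^*(1)$. Then (5) has a solution with a bounded density $p$ that satisfies, for some $\beta\in\mathbb R$,*

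$$\psi(u)\le p\le\psi(u+),\qquad u=-(\mathsf L_z+\beta)/\lambda.\tag{6}$$

*Proof:* See Appendix A, which also fixes the solution used throughout. ∎

The following assumptions on a competing algorithm $A$ are used.

- (a) $A$ is *risk-based*, that is, $A_z$ depends on $z$ only through $\mathsf L_z$.
- (b) $r_A(2)<\infty$ and $r_A(K)\to\infty$ as $K\to\infty$.

Assumption (a) covers regularization by any data-independent penalty, convex or not, such as a Rényi divergence or a Wasserstein distance. Assumption (b) excludes only two degenerate cases, which are discussed after Theorem 2.

## IV. Completeness of ERM-$f$DR

A *profile* is a nondecreasing function $r:[2,\infty)\to[0,\infty]$ with $r(2)<\infty$ and $r(K)\to\infty$. Given a profile, define for $u>0$

$$k(u)=\#\{m\ge1:r(2^m)\le u\},\quad H(u)=\int_u^{2u}\frac{k(v)}{v}\,\mathrm dv,\quad\psi(u)=8\big(e^{H(u)}-1\big),\tag{7}$$

and set $H=\psi=0$ for $u\le0$. Let $f_r$ be the function that Lemma 1 associates with $\psi$. Let $A^{(r)}$ be the ERM-$f$DR algorithm with $f=f_r$ and $\lambda=2^{16}$. No attempt is made to optimize the constants.

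The main result is the following.

**Theorem 1.** *Under Assumptions (a) and (b), the ERM-$f$DR algorithm $A^\star=A^{(r_A)}$ satisfies, for all $K\ge2$ and all tail classes $\mathcal N$,*

$$r_{A^\star}(K)\le C\,r_A(K),\tag{8}$$

$$G_{A^\star}(\mathcal N)\le C\,G_A(\mathcal N),\tag{9}$$

$$\rho_{A^\star}(K,\mathcal N)\le C\,\rho_A(K,\mathcal N).\tag{10}$$

*Proof:* See Appendix C. ∎

The constant does not depend on $A$, $n$, $Q$, $K$, or $\mathcal N$. The divergence is computed from the training guarantee of $A$ alone, without knowledge of the tails.

In [1], the generalization error is defined for an arbitrary distribution on datasets. In that setting, Assumption (a) can be dropped.

**Corollary 1.** *Suppose that a problem may be any law of $Z$ with $\mathbb E\int|\mathsf L_Z|<\infty$ and $\mathsf L=\mathbb E\mathsf L_Z\in\mathcal L$, and that it belongs to $\mathcal N$ when $|\mathsf L_Z(\theta)-\mathsf L(\theta)|\in\mathcal N$ for all $\theta$. Then (8)–(10) hold for every algorithm that satisfies Assumption (b).*

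*Proof:* See Appendix C. ∎

## V. Achievable Training and Generalization Errors

Given a nondecreasing function $r\ge0$ and a real $g>0$, define for integers $m\ge1$

$$y_m=\max\{r(2^m),20g\},\qquad t_m=4ny_m,\qquad\kappa_m=\frac{m}{16t_m}.\tag{11}$$

Consider the following conditions on $\xi\ge0$, in which indices with $t_m=\infty$ are omitted:

$$\log\mathbb E\cosh\big(\kappa_m\xi\,\mathbf 1\{\xi\le t_m\}\big)\le66\,\kappa_mg\quad\text{for all }m,\tag{C1}$$

$$\sum_{m\ge1}2^m\,\mathbb E[\xi;\ \xi>t_m]\le16g.\tag{C2}$$

Condition (C1) is a Cramér-Lundberg condition on the moderate deviations of the loss. Condition (C2) is a Kraft-type inequality that charges the large deviations at all scales to a single budget.

**Theorem 2.** *Let $\mathcal N$ be a tail class and let $g>0$.*

1. *If a risk-based algorithm satisfies $r_A\le r$ and $G_A(\mathcal N)\le g$, then every $\xi\in\mathcal N$ satisfies (C1) and (C2). Condition (C2) holds even if $A$ is not risk-based.*
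2. *If $r$ is a profile and every $\xi\in\mathcal N$ satisfies (C1) and (C2), then $r_{A^{(r)}}\le Cr$ and $G_{A^{(r)}}(\mathcal N)\le Cg$.*

*Proof:* See Appendix B. ∎

The cases excluded by Assumption (b) are now easy to describe for risk-based $A$. If $r_A(2)=\infty$, then $\rho_A\ge r_A=\infty$, and the algorithm that always outputs $Q$ satisfies (8)–(10). If $r_A$ is bounded, letting $m\to\infty$ in (C1) and (C2) gives $\xi\le66\,G_A(\mathcal N)$ almost surely for all $\xi\in\mathcal N$. Such an algorithm is within a factor $66$ of the largest possible generalization error.

## VI. Unrestricted Algorithms on Independent Data

Fix $\sigma>0$. The *sub-Gaussian class* is defined by $\mathbb E\cosh(t\xi)\le e^{\sigma^2t^2/2}$ for all $t$. The *moment class* of order $\alpha>1$ is defined by $\mathbb E\xi^\alpha\le\sigma^\alpha$. For $g>0$, let

$$q=\frac{\alpha}{\alpha-1},\qquad a=\frac{\sigma^2}{ng},\qquad b=\frac\sigma n\Big(\frac\sigma g\Big)^{q-1}.\tag{12}$$

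In the sub-Gaussian case, all terms containing $b$ are omitted.

**Theorem 3.** *Let $\mathcal N$ be one of these classes. The following statements hold without Assumption (a), with constants depending only on $\alpha$.*

1. *Every algorithm with $G_A(\mathcal N)\le g$ satisfies, for all $K\ge2$,*
$$r_A(K)+g\ge c\,(a\log K+bK^{q-1}).$$
2. *The ERM-$f$DR algorithm $A$ with*
$$\lambda f(x)=a\,x\log x+b\,(x^q-1)\tag{13}$$
*satisfies $G_A(\mathcal N)\le Cg$ and $r_A(K)\le a\log K+bK^{q-1}$ for all $K\ge2$.*
3. *Inequalities (8) and (9) hold for every algorithm that satisfies Assumption (b).*

*Proof:* See Appendix D-A. ∎

Hence, up to constants and the additive term $g$, the Gibbs algorithm is optimal among all algorithms for sub-Gaussian losses, at every $K$ simultaneously. In every moment class its worst-case generalization error is infinite, and (13) takes its place. For $\alpha=2$, the penalty (13) is the mixture of relative entropy and $\chi^2$-divergence that was proposed for language model alignment in [15].

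Under heavy tails, an algorithm that sees individual losses can improve its excess risk by replacing the empirical mean with a robust estimate. The next theorem shows that, up to a constant, nothing further can be gained. For independent copies $\xi_i$ of $\xi$, let

$$e(N)=\sup_{\xi\in\mathcal N}\mathbb E\Big|\frac1N\sum_{i\le N}\varepsilon_i\xi_i\Big|.$$

**Theorem 4.** *Let $n\ge8$. Let $\mathcal N$ be a tail class with $0<e(1)<\infty$ that contains $(\xi+\mathbb E\xi)/2$ whenever it contains $\xi$. There is a function $f$, and a risk estimate $\widehat{\mathsf L}(\theta)$ computed from $\ell_1(\theta),\dots,\ell_n(\theta)$ alone, with the following property. The algorithm $A^\circ$ that solves (5) with $\widehat{\mathsf L}$ in place of $\mathsf L_z$ and $\lambda=2^{16}$ satisfies*

$$c\,\rho_{A^\circ}(K,\mathcal N)\le e\big(\lfloor n/(8m)\rfloor\big)\le C\,\rho_A(K,\mathcal N)$$

*for every algorithm $A$, every integer $1\le m\le n/8$, and every $K\in[2^m,2^{m+1})$.*

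*Proof:* See Appendix D-B. ∎

By Jensen's inequality, every Orlicz ball has the required closure property. The estimate combines medians of means as in [16], and the lower bound uses a reweighting similar to that in [17].

## VII. Conclusions

When only the tails of the loss are known, restricting attention to $f$-divergence regularizers costs at most a constant factor, and the right divergence can be read off the desired training guarantee. The comparisons are worst-case, so they do not exclude gains from geometric structure in the set of models. For independent data and algorithms that are not risk-based, the comparison of training and generalization errors is established only for the classes in Theorem 3.

## Appendix A: Preliminaries

Three standard facts are used; see [18] for the first two.

- *Symmetrization:* for convex $\phi$ and independent centered $X_i$, $\ \mathbb E\phi(\sum X_i)\le\mathbb E\phi(2\sum\varepsilon_i|X_i|)$.
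- *Lévy's inequality:* the partial sums $S_t$ of independent symmetric variables satisfy $\Pr(\max_{t\le T}S_t>x)\le2\Pr(S_T>x)$.
- The union of $j$ independent events, each of probability $x$, has probability

$$1-(1-x)^j\ge\frac{jx}{1+jx}.\tag{14}$$

*Proof of Lemma 1:* With $u$ as in (6), the map $\beta\mapsto\int\psi(u)$ is finite, nonincreasing, and right-continuous. Its limits at $-\infty$ and $+\infty$ are $\psi(\infty)>1$ and $0$. Let $\beta$ be the smallest point at which it is at most one. Then $\int\psi(u+)\ge1$, so a convex combination $p$ of $\psi(u)$ and $\psi(u+)$, with constant weights, is a bounded density. By the Fenchel-Young inequality, every density $p'$ satisfies

$$\int\big(up'-\Psi^*(p')\big)\le\int\Psi(u),\tag{15}$$

with equality for $p'=p$. Hence $p$ solves (5). ∎

The next lemma bounds the generalization error by a perturbation of the dual objective of [1].

**Lemma 2.** *In the setting of Lemma 1, fix a problem and let $u_0$ and $p_0$ be given by (6) for the population risk $\mathsf L$. Let $W=\frac1n\sum_i\varepsilon_i|\ell_i-\mathsf L|$. Then, for all $\gamma\in\mathbb R$,*

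$$\mathbb E\int(\mathsf L-\mathsf L_Z)\,p\le\lambda\gamma+\lambda\int\mathbb E\big[\Psi(u_0+4W/\lambda-\gamma)-\Psi(u_0)\big].$$

*Proof:* Let $D=(\mathsf L-\mathsf L_Z)/\lambda$. The density $p$ maximizes $\int((u_0+D)p'-\Psi^*(p'))$ over densities $p'$. The Fenchel-Young inequality, comparison with $p_0$, and the equality case of (15) give

$$\begin{aligned}\int\Psi(u_0+2D-\gamma)&\ge\int Dp-\gamma+\int\big((u_0+D)p-\Psi^*(p)\big)\\&\ge\int Dp-\gamma+\int Dp_0+\int\Psi(u_0).\end{aligned}$$

Adding the optimality inequalities of $p$ and $p_0$ gives $\int Dp\ge\int Dp_0$, so the expectation of $\int Dp$ is defined. Since $\mathbb E\int Dp_0=0$, the claim follows by taking expectations and symmetrizing. ∎

The function $H$ in (7) is nondecreasing and locally Lipschitz on $(0,\infty)$, where it satisfies

$$2^{k(u)}\le e^{H(u)}\le2^{k(2u)},\qquad H'(u)\le k(2u)/u\ \text{ a.e.}\tag{16}$$

**Lemma 3.** *For $\psi$ in (7) and all $K\ge2$, the constant in (6) satisfies $-\beta\le\delta_{2K}(\mathsf L_z)+\lambda r(K)$. Consequently, $r_{A^{(r)}}\le\lambda r$.*

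*Proof:* Let $2^m\le K<2^{m+1}$. If the inequality fails, then $u>r(K)\ge r(2^m)$ on a set of measure at least $1/(2K)$. On that set $p\ge8(2^m-1)>2K$, which contradicts $\int p=1$. The second claim follows because $p$ vanishes where $\mathsf L_z>-\beta$, and $\delta_{2K}\le\delta_K$. ∎

## Appendix B: Proof of Theorem 2

### A. Necessity of (C1)

Fix $\xi\in\mathcal N$ and $m$. Let $K=2^m$, $y=y_m$, and $T=\lceil y/g\rceil$, so that $y\le Tg\le2y$.

The first step follows the fingerprinting strategy [14] of drawing the problem at random. Here the population risk is itself a sum of copies of the sampling error.

Partition $\mathcal M$ into $K$ cells of equal measure. For $t\le T$, $i\le n$, and $j\le K$, let $\eta_{tij}$ be independent copies of $\varepsilon\xi\mathbf 1\{\xi\le t_m\}$. Put $U_{tj}=\frac1n\sum_i\eta_{tij}$ and $S_j=\sum_{t\le T}U_{tj}$. On cell $j$, let

$$\ell_i=-\sum_{t<T}U_{tj}-\eta_{Tij}.$$

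Conditionally on the variables with $t<T$, these data points are independent draws from a problem in $\mathcal N$. On cell $j$, $\mathsf L_Z=-S_j$ and $\mathsf L-\mathsf L_Z=U_{Tj}$.

By Assumption (a), the mass $\pi_j$ that $A_Z$ gives to cell $j$ is a function of $S=(S_1,\dots,S_K)$. By exchangeability in $t$, $\mathbb E[U_{Tj}\mid S]=S_j/T$. Since $\delta_K(\mathsf L_Z)=-\max_jS_j$ and $r_A(K)\le y$,

$$g\ge\mathbb E\sum_j\pi_jU_{Tj}=\frac1T\,\mathbb E\sum_j\pi_jS_j\ge\frac1T\Big(\mathbb E\max_jS_j-y\Big).$$

Therefore

$$\mathbb E\max_jS_j\le3y.\tag{17}$$

The second step turns (17) into an exponential moment. For $x>0$, symmetry and $K\ge2$ give

$$\Pr(\max_jS_j<-x)=\Pr(S_1>x)^K\le\tfrac12\Pr(\max_jS_j>x).$$

Hence $\mathbb E(\max_jS_j)_+\le6y$, and so $\Pr(\max_jS_j>18y)\le1/3$. By (14), $\Pr(S_1>18y)\le1/(2K)$. By Lévy's inequality, the walk with steps $U_{t1}$ exceeds $18y$ within $T$ steps with probability at most $1/K$.

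The steps are bounded by $4y$. Restarting the walk when it first exceeds each multiple of $22y$ gives $\Pr(S_1>22ly)\le K^{-l}$ for all integers $l\ge0$. Thus $S_1$ is stochastically dominated by $22y(1+\mathcal E/\log K)$, where $\mathcal E$ is a standard exponential variable. For $s=\log K/(44y)$, it follows that

$$\mathbb Ee^{sS_1}\le2\sqrt K\le K^{3/2}=e^{66sy}.$$

By Jensen's inequality, $\mathbb Ee^{sS_1}\le e^{66sy}$ also holds for the smaller value $s=n\kappa_m=m/(64y)$. For this value, $\log\mathbb Ee^{sS_1}$ equals $nT$ times the left-hand side of (C1). Since $y/T\le g$, (C1) follows. ∎

### B. Necessity of (C2)

Here $A$ is an arbitrary algorithm. Fix $\xi\in\mathcal N$, with law $P_\xi$, and an integer $M\ge1$. For $x>t_1$, let $m(x)=\max\{m\le M:t_m<x\}$, and define the finite measure

$$\nu(\mathrm dx)=2^{m(x)}\mathbf 1\{x>t_1\}P_\xi(\mathrm dx).$$

If its mass $|\nu|$ is zero, (C2) is trivial. Otherwise, let $\tau=\min\{1,1/(10n|\nu|)\}$.

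Each data point is generated as follows. With probability $1-\tau|\nu|$, set $x_i=0$ and $\ell_i=0$. Otherwise draw $x_i$ from $\nu/|\nu|$, choose a cell $B$ uniformly from a fixed partition of $\mathcal M$ into $2^{m(x_i)}$ cells of equal measure, and set $\ell_i=-\varepsilon_ix_i\mathbf 1_B$.

Then $\mathsf L=0$, and away from zero $|\ell_i(\theta)|$ has law $\tau\mathbf 1\{x>t_1\}P_\xi(\mathrm dx)$. Hence the problem belongs to $\mathcal N$, and $\Gamma=-\int\mathsf L_Z\,\mathrm dA_Z$ satisfies $\mathbb E\Gamma\le g$.

Suppose that exactly one $x_i$ is nonzero, and note that $r(2)\le r(2^{m(x_i)})<x_i/(4n)$.

- If $\varepsilon_i=1$, the guarantee (2) at $K=2^{m(x_i)}$ gives $\Gamma\ge3x_i/(4n)$.
- If $\varepsilon_i=-1$, then $\delta_2(\mathsf L_Z)=0$, and the guarantee at $K=2$ gives $\Gamma\ge-x_i/(4n)$.

The average over the sign is at least $x_i/(4n)$. In all other cases, $\Gamma\ge-\sum_ix_i/n$. The probability that some $x_j$ with $j\ne i$ is nonzero is at most $1/10$. Therefore

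$$g\ge\Big(\frac9{40}-\frac1{10}\Big)\mathbb Ex_1=\frac\tau8\int x\,\mathrm d\nu.$$

If $\tau<1$, the right-hand side exceeds $t_1/(80n)\ge g$, which is impossible. Thus $\tau=1$ and $\int x\,\mathrm d\nu\le8g$. Finally, $\sum_{m\le M}2^m\mathbf 1\{x>t_m\}\le2\cdot2^{m(x)}$ for $x>t_1$, and letting $M\to\infty$ gives (C2). ∎

### C. Sufficiency

The bound on the training error is Lemma 3. The bound on the generalization error is proved in three steps.

**Step 1: Moment bounds.** Fix $\xi\in\mathcal N$ and independent copies $\xi_i$. Let

$$W=\frac1n\sum_i\varepsilon_i\xi_i,\qquad U_m=\frac1n\sum_i\varepsilon_i\xi_i\mathbf 1\{\xi_i\le t_m\},\qquad s_m=\frac{m}{64y_m}.$$

With $h=66s_mg$, condition (C1) gives $\mathbb E\cosh(s_mU_m)-1\le e^h-1\le he^h$. For $x\ge0$,

$$x(e^{x/4}-1)\le4(e^{x/4}-1)^2\le4e^{x/2}(1-e^{-x})^2=8e^{-x/2}(\cosh x-1).$$

Applying this to $x=s_m|U_m|$ on the event $x>2h$ yields

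$$\mathbb E\big[|U_m|(e^{s_m|U_m|/4}-1);\ |U_m|>132g\big]\le528g.\tag{18}$$

In particular, $\mathbb E[|U_m|;\,|U_m|>384y_m]\le528g/(4^m-1)$. Moreover,

$$|W|\,\mathbf 1\{|W|>768y_m\}\le2(|U_m|-384y_m)_++2|W-U_m|,$$

and $\mathbb E|W-U_m|\le\mathbb E[\xi;\,\xi>t_m]$. Together with (C2), these bounds give

$$\sum_m2^m\,\mathbb E\big[|W|;\ |W|>768y_m\big]\le Cg.\tag{19}$$

It follows that, for every $m$,

$$\mathbb E\big[|W|\big(\min\{e^{s_m|W|/4},2^m\}-1\big);\ |W|>132g\big]\le Cg.\tag{20}$$

Indeed, (18) covers the event $W=U_m$, and (19) covers the event $|W|>768y_m$. By (C2), the remaining event contributes at most

$$768\,y_m2^m\,n\Pr(\xi>t_m)=192\cdot2^mt_m\Pr(\xi>t_m)\le Cg.$$

**Step 2: A scalar inequality.** Let $V=4W/\lambda$ and $v=|V|$. The claim is that, for all $u\in\mathbb R$,

$$\mathbb E\Psi(u+V-g)-\Psi(u)\le Cg\,e^{H(u)}.\tag{21}$$

The function $\Psi$ is convex and nondecreasing, $V-g\le V\mathbf 1\{v>g\}$, and $V$ is symmetric. Hence the left-hand side of (21) is at most

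$$\tfrac12\,\mathbb E\big[v\,\big(\psi(u+v)-\psi(u-v)\big);\ v>g\big].$$

This expectation is split into two parts.

*Case 1: $v\ge u/2$.* By (16),

$$\psi(u+v)\le\psi(3v)\le8\big(2^{k(6v)}-1\big)=4\sum_m2^m\mathbf 1\{r(2^m)\le6v\}.$$

If $r(2^m)\le6v$ and $v>g$, then $y_m\le20v$, and so $|W|\ge\lambda y_m/80>768y_m$. By (19), this case contributes at most $Cg$.

*Case 2: $g<v<u/2$.* Let $m=k(3u)$. By (16), $H(u+v)\le m\log2$, so the contribution vanishes if $m=0$. Otherwise $y_m\le10u$, and (16) gives

$$H(u+v)-H(u-v)\le\frac{4mv}{u}\le\frac{160\,m|W|}{\lambda y_m}\le\frac{s_m|W|}{4}.$$

Consequently,

$$\psi(u+v)-\psi(u-v)\le8e^{H(u)}\big(\min\{e^{s_m|W|/4},2^m\}-1\big).$$

Since $v>g$ implies $|W|>132g$, inequality (20) bounds this contribution by $Cg\,e^{H(u)}$. This proves (21).

**Step 3: Integration over the models.** Apply Lemma 2 with $\gamma=g$, and apply (21) at each $\theta$. By (6) and (7), $e^{H(u_0)}\le1+p_0/8$. The generalization error is therefore at most $\lambda g+C\lambda g\int(1+p_0/8)$, which is an absolute constant times $g$. ∎

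## Appendix C: Proofs of Section IV

Two further lemmas are needed for the excess risk. Both concern the following property of a random function $\widehat{\mathsf L}\in\mathcal L$, relative to a profile $r$ and a real $\rho>0$:

$$\Pr\big(|\widehat{\mathsf L}(\theta)-\mathsf L(\theta)|\ge x\big)\le\frac{32\rho}{x}\,2^{-k(x/4)}\quad\text{for all }\theta\text{ and all }x\ge8\rho.\tag{22}$$

**Lemma 4.** *Let $A$ be risk-based with $r_A\le r$, and let $\rho\ge\max\{r(2),\rho_A(2,\mathcal N)\}$. Then $\widehat{\mathsf L}=\mathsf L_Z$ satisfies (22) for every problem in $\mathcal N$.*

*Proof:* Let $\eta$ be centered with $|\eta|\in\mathcal N$, and let $\bar\eta$ be the average of $n$ independent copies. Fix $x\ge8\rho$ and put $m=k(x/4)\ge1$.

Give loss zero to one half of $\mathcal M$. Split the other half into $2^{m-1}$ cells of measure $2^{-m}$, with independent losses distributed as $x/2-\eta$. Let $\pi$ be the mass that $A_Z$ gives to the second half. The excess risk at $K=2$ is then $(x/2)\,\mathbb E\pi\le\rho$.

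Let $Y$ be the largest of the $2^{m-1}$ copies of $\bar\eta$. If $Y\ge x$, the guarantee (2) at $K=2^m$ gives

$$\pi\,(Y-x/2)\ge-\int\mathsf L_Z\,\mathrm dA_Z\ge(Y-x/2)-x/4,$$

and hence $\pi\ge1/2$. Therefore $\Pr(Y\ge x)\le4\rho/x\le1/2$. By (14), $\Pr(\bar\eta\ge x)\le16\rho\,2^{-m}/x$. Applying this to $\eta=\pm(\ell(\theta)-\mathsf L(\theta))$ proves (22). ∎

**Lemma 5.** *Suppose that (22) holds. Let $p$ be the density in (6) for $\widehat{\mathsf L}$, with $\psi$ in (7) and $\lambda=2^{16}$. Then, for all $K\ge2$,*

$$\mathbb E\int\mathsf Lp-\delta_K(\mathsf L)\le2\lambda r(K)+C\rho.$$

*Proof:* Let $\Delta=\mathsf L-\delta_K(\mathsf L)$ and $X=|\widehat{\mathsf L}-\mathsf L|$. Let $D$ be the smallest median of $X$ under $Q(\,\cdot\mid\Delta\le0)$. Then $\delta_{2K}(\widehat{\mathsf L})\le\delta_K(\mathsf L)+D$. By Markov's inequality, $\Pr(D\ge x)$ is at most twice the bound in (22).

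Fix $\theta$ with $\Delta(\theta)\ge2\lambda r(K)+32\rho$, and let $Y=\max\{D,X(\theta)\}$. Lemma 3 gives

$$\lambda u(\theta)=-\beta-\widehat{\mathsf L}(\theta)\le2Y+\lambda r(K)-\Delta(\theta)\le2Y-\Delta(\theta)/2.$$

Thus $p(\theta)=0$ unless $Y\ge\Delta(\theta)/4\ge8\rho$. In that case, $p(\theta)\le\psi(2Y/\lambda)\le8\cdot2^{k(4Y/\lambda)}$.

Let $x_j=2^j\Delta(\theta)/4$. If $x_j\le Y<2x_j$, then $4Y/\lambda\le x_j/4$. Hence

$$\mathbb Ep(\theta)\le\sum_{j\ge0}8\cdot2^{k(x_j/4)}\Pr(Y\ge x_j)\le\sum_{j\ge0}\frac{768\rho}{x_j}\le\frac{C\rho}{\Delta(\theta)}.$$

These models contribute at most $C\rho$ to $\mathbb E\int\Delta p$. The remaining models contribute at most $2\lambda r(K)+32\rho$. ∎

*Proof of Theorem 1:* Take $r=r_A$. Lemma 3 gives (8). The two parts of Theorem 2, applied with any $g>G_A(\mathcal N)$, give (9).

For any dataset $z$, the problem concentrated on $\ell=\mathsf L_z$ belongs to $\mathcal N$ and, by Assumption (a), leads to the output $A_z$. Hence $r_A(K)\le\rho_A(K,\mathcal N)$. Also, $\rho_A(2,\mathcal N)\le\rho_A(K,\mathcal N)$. Lemmas 4 and 5, applied with any $\rho>\rho_A(2,\mathcal N)$, now give (10). ∎

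*Proof of Corollary 1:* The map $A':\ell\mapsto A_{(\ell,\dots,\ell)}$ is a risk-based algorithm for one data point, and its three criteria are at most those of $A$. Deterministic datasets show that $r_A\le\rho_A$. Apply part 1 of Theorem 2 and Lemma 4 to $A'$, with $n=1$ and $r=r_A$. Then apply part 2 of Theorem 2 and Lemma 5, regarding $\mathsf L_Z$ as a single data point. ∎

## Appendix D: Proofs of Section VI

### A. Proof of Theorem 3

Constants in this subsection may depend on $\alpha$. In parts 1 and 3, $r=r_A$ in (11).

**Part 1.** Repeat the first step of Appendix B-A with Gaussian $\eta_{tij}$ of standard deviation $c\sigma$, where $c$ is chosen so that $|\eta_{tij}|\in\mathcal N$. The dataset is a function of $S$ and the residuals $\eta_{Tij}-U_{Tj}$, and these residuals are independent of all the $U_{tj}$. Hence $\mathbb E[U_{Tj}\mid Z]=S_j/T$, and (17) holds without Assumption (a).

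The expected maximum of $2^m$ independent standard Gaussian variables is at least $c\sqrt m$. Thus $c\sigma\sqrt{mT/n}\le3y_m$. Since $T\ge y_m/g$,

$$\sigma^2\kappa_m\le C_0\,g\tag{23}$$

for some constant $C_0\ge1$.

Consider now a moment class. If $t_m<\sigma$, then $80g\le t_m<\sigma$, and $\xi=\sigma$ violates (C2). Hence $t_m\ge\sigma$. Apply (C2) to the variable equal to $t$ with probability $(\sigma/t)^\alpha$ and to zero otherwise. Letting $t\downarrow t_m$ gives

$$2^m\sigma^\alpha t_m^{1-\alpha}\le16g.\tag{24}$$

Inequalities (23) and (24) give $y_m\ge c\,am$ and $y_m\ge c\,b\,2^{m(q-1)}$, respectively. Taking $m=\lfloor\log_2K\rfloor$ proves part 1.

**Part 2.** The bound on $r_A$ follows by comparing the solution to (5) with $Q$ conditioned on $\{\mathsf L_z\le\delta_K(\mathsf L_z)\}$.

In the sub-Gaussian case, apply Lemma 2 with $\Psi=\exp$, $\lambda=a$, and $\gamma=8\sigma^2/(na^2)$. Since $\mathbb Ee^{4W/a}\le e^\gamma$, the generalization error is at most $a\gamma=8g$. A bound of this order is known [5].

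For a moment class, a stability argument in the style of [19] is used. Let $F$ be the function in (13). By Lemma 1, the density $p$ is positive and bounded, and $F'(p)+\mathsf L_Z$ is constant. Let $p_i$ be the density obtained when $\ell_i$ is replaced by $\mathsf L$. Put $\zeta_i=(\mathsf L-\ell_i)/n$ and $d_i=p-p_i$.

Since $p_i$ is independent of $\ell_i$, the generalization error equals $\sum_i\mathbb E\int\zeta_id_i$. The function $F'(p)-F'(p_i)-\zeta_i$ is constant and $\int d_i=0$. Therefore

$$\int\zeta_id_i=\int\Big(2\zeta_id_i-\big(F'(p)-F'(p_i)\big)d_i\Big).$$

The integrand on the right is bounded in two cases.

- If $\alpha\le2$, or wherever $p>2p_i$, then $(p^{q-1}-p_i^{q-1})d_i\ge c|d_i|^q$. By Young's inequality, the integrand is at most $C|\zeta_i|^\alpha b^{1-\alpha}$.
- If $\alpha>2$ and $p\le2p_i$, then $d_i\log(p/p_i)\ge d_i^2/(2p_i)$. The integrand is at most $2p_i\zeta_i^2/a$, and in this case $\mathbb E\zeta_i^2\le\sigma^2/n^2$.

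Taking expectations and summing over $i$ gives at most $C\sigma^\alpha(nb)^{1-\alpha}+2\sigma^2/(na)\le Cg$.

**Part 3.** Take any $g>G_A(\mathcal N)$ and replace it by $C_0g$ in (11). This does not increase $\kappa_m$, so for the new value of $g$ one has $\sigma^2\kappa_m\le g$. Condition (C2) and inequality (24) hold for the new value as well. By part 2 of Theorem 2, it remains to check (C1).

In the sub-Gaussian case, the left-hand side of (C1) is at most $\sigma^2\kappa_m^2/2\le\kappa_mg$.

In a moment class, the function $(\cosh(\kappa_mx)-1)/x^\alpha$ is convex in $\log x$, so its maximum over $[\sigma,t_m]$ is attained at an endpoint. Hence

$$\mathbb E\cosh(\kappa_m\xi\mathbf 1\{\xi\le t_m\})\le1+2\big(\cosh(\kappa_m\sigma)-1\big)+\Big(\frac{\sigma}{t_m}\Big)^\alpha\big(\cosh(\kappa_mt_m)-1\big).$$

The first two terms sum to at most $\cosh^2(\kappa_m\sigma)\le e^{\kappa_mg}$. Since $\kappa_mt_m=m/16$, the last term is at most $\kappa_m2^m\sigma^\alpha t_m^{1-\alpha}\le16\kappa_mg$. The logarithm of the total is at most $17\kappa_mg$, which proves (C1). ∎

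### B. Proof of Theorem 4

Let $M=\lfloor n/8\rfloor$. For $m\le M$, let $N_m=\lfloor n/(8m)\rfloor\ge n/(16m)$ and $w_m=16\,e(N_m)$. By Jensen's inequality, $e(N)$ is nonincreasing and $Ne(N)$ is nondecreasing. Hence $w_m$ is nondecreasing and $w_m\le2mw_1$.

**Upper bound.** Fix $\theta$ and omit it from the notation. Let $\mu_m$ be a median of the averages of $8m$ disjoint blocks of $N_m$ losses. By symmetrization, each average deviates from $\mathsf L$ by at most $w_m/8$ in expectation. Therefore

$$\Pr(|\mu_m-\mathsf L|\ge x)\le\binom{8m}{4m}\Big(\frac{w_m}{8x}\Big)^{4m}\le\Big(\frac{w_m}{2x}\Big)^{4m}.$$

Define $\widehat{\mathsf L}$ by projecting $\mu_1$ successively onto the intervals $[\mu_m-w_m,\mu_m+w_m]$, for $m=1,\dots,M$. If all intervals from the $m$-th onward contain $\mathsf L$, then $|\widehat{\mathsf L}-\mathsf L|\le2w_m$. Hence

$$\Pr(|\widehat{\mathsf L}-\mathsf L|>2w_m)\le2\cdot16^{-m}.$$

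In addition, $|\widehat{\mathsf L}-\mu_M|\le w_M$ always holds, so $\widehat{\mathsf L}\in\mathcal L$.

Let $r(K)=w_m$ for $K\in[2^m,2^{m+1})$ and $m\le M$, and let $r(K)=\infty$ for larger $K$. To check (22) with $\rho=w_1$, let $x\ge8w_1$ and $m=k(x/4)$.

- If $m<M$, then $4w_m\le x<8(m+1)w_1$, and
$$x\,2^m\Pr(|\widehat{\mathsf L}-\mathsf L|\ge x)\le16(m+1)8^{-m}w_1\le4w_1.$$
- If $m=M$, then $x\ge4w_M$, and the event implies $|\mu_M-\mathsf L|\ge x/2$. The same quantity is then at most $x\,2^M(w_M/x)^{4M}\le w_1$.

With $f=f_r$, Lemma 5 gives $\rho_{A^\circ}(K,\mathcal N)\le Cw_m$ for $K\in[2^m,2^{m+1})$.

**Lower bound.** Fix $\xi\in\mathcal N$ and $N=N_m$. There is a function $v=v(\xi)\in[0,1]$ such that

$$\mathbb Ev^2\le\frac1N,\qquad\mathbb E[\xi v]\ge\mathbb E\Big|\frac1N\sum_{i\le N}\varepsilon_i\xi_i\Big|.\tag{25}$$

If $\Pr(\xi>0)\le1/N$, take $v=\mathbf 1\{\xi>0\}$. Otherwise take $v=\min\{1,\xi/t\}$, with $t$ chosen so that $\mathbb Ev^2=1/N$. Writing $\xi=(\xi-t)_++tv$ bounds the last expectation in (25) by $\mathbb E(\xi-t)_++t\,\mathbb Ev^2=\mathbb E[\xi v]$.

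Partition $\mathcal M$ into $2^m$ cells of equal measure, with independent losses distributed as $-\varepsilon\xi/2$. On one uniformly chosen cell, bias the sign so that $\mathbb E[\varepsilon\mid\xi]=v/8$. That cell has population risk $-\Delta$, where $\Delta=\mathbb E[\xi v]/16$, and all other cells have risk zero. The deviations are at most $(\xi+\mathbb E\xi)/2$, so each of these problems belongs to $\mathcal N$.

Bounding relative entropy by $\chi^2$-divergence, the law of the dataset is within relative entropy $n\,\mathbb Ev^2/64\le m/4$ of the law with no biased cell. Let $\pi$ be the probability that $A$ selects the biased cell. By data processing, the binary relative entropy between $\pi$ and $2^{-m}$ is at most $m/4$. If $\pi\ge0.9$, it would be at least $0.9\,m\log2-0.33>m/4$. Hence $\pi<0.9$, and $\rho_A(K,\mathcal N)\ge\Delta/10$ for all $K\ge2^m$. Taking the supremum over $\xi$ in (25) gives $\rho_A(K,\mathcal N)\ge e(N_m)/160$. ∎
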